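\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}

\title{The Approximation Threshold of Protocol Design\\ for Strong Equilibria in Directed Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a routing game with progressive filling, each player selects a path and a water-filling protocol divides the link capacities. Harks, Hoefer, Schewior and Skopalik showed that a designer who adapts the allocation rates to the instance can turn a routing of maximum throughput into a strong equilibrium. For $n$ players with a common source and sink, their Dual Greedy algorithm finds in polynomial time a strong equilibrium within a factor $2-\frac1n$ of the optimum, without adapting the rates at all.

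We prove that in directed networks this factor is asymptotically optimal unless P${}={}$NP. If the number of players is part of the input, then for no $\varepsilon>0$ can a polynomial-time designer find a strong equilibrium within a factor $2-\varepsilon$, even if he may choose any work-conserving protocol. The bound persists for $(1+\eta)$-approximate strong equilibria, where $\eta>0$ depends only on $\varepsilon$. It is caused by coalitional stability alone: on the hard instances, a pure Nash equilibrium within a factor $1+\varepsilon$ of the optimum can be designed in polynomial time. For directed multi-commodity networks, we show that the corresponding threshold is exactly $n$.
\end{abstract}

\section{Introduction}
Max-min fairness and its weighted variants are standard rules for sharing the capacity of a network among its users~\cite{BG92}. They can be described by water-filling: all bandwidths grow at prescribed rates, and a bandwidth stops growing when a link on the user's route is full. If the users choose their own routes, the rates define a game. Harks, Hoefer, Schewior and Skopalik~\cite{HHSS13} introduced these \emph{progressive filling games} and proved that they always have a strong equilibrium (SE), i.e., a state in which no coalition can reroute to the strict benefit of all its members~\cite{Aumann59}. In particular, they have a pure Nash equilibrium (PNE).

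A network operator would like a routing that is stable, has high throughput and can be computed efficiently. The results of~\cite{HHSS13} suggest two approaches when all $n$ players have the same source and sink. The first keeps max-min fairness and runs the \emph{Dual Greedy} algorithm. It yields in polynomial time a SE whose throughput is within a factor $2-\frac1n$ of the optimum, and max-min fair equilibria cannot do better in the worst case. The second approach is \emph{protocol design}. With rates tailored to the instance, an optimal routing becomes a SE. Finding that routing is NP-hard, but the same idea applies to any approximate solution, from which improving moves lead to a SE without loss of throughput. For three players, Harks et al.\ use this idea to compute a PNE that beats the guarantee of Dual Greedy, and they propose its further exploration as future work.

This raises the question of what an efficient designer can gain for strong equilibria. Stability alone costs him no throughput. The known hardness of approximating the optimum stops at $\frac32$. Moreover, he selects the game and the equilibrium together, so he is free to avoid games whose equilibria are hard to find. We show that, in the worst case and for many players, he nevertheless gains nothing over Dual Greedy.

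\subsection{Our Results}
All networks in this paper are directed, and all lower bounds assume P${}\neq{}$NP. The lower bounds allow the designer to use any \emph{work-conserving} protocol, i.e., any rule under which every route contains a full link. Besides progressive filling with arbitrary rates, this covers proportional fairness~\cite{KMT98}, $\alpha$-fairness~\cite{MW00} and every other Pareto-efficient rule. The protocol may depend on the instance and need not be efficiently computable. The designer only has to output the routes.

\paragraph{Single-Commodity Networks.}
Our main result is Theorem~\ref{thm:main}. If the number of players is part of the input, no polynomial-time algorithm designs a SE within a factor $2-\varepsilon$ of the optimal throughput, for any $\varepsilon>0$. Hence, the approximation threshold is $2$, and it is attained by plain max-min fairness. The result does not rely on large numbers or on tiny incentives. The capacities are integers bounded in terms of $\varepsilon$, and it suffices to exclude coalitions whose members all gain more than a factor $1+\eta$, for a constant $\eta=\eta(\varepsilon)>0$. The same threshold holds for computing weakly Pareto-optimal $k$-splittable flows (Corollary~\ref{cor:pareto}).

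\paragraph{Nash versus Strong Equilibria.}
The lower bound is not inherited from the underlying optimization problem. On the same networks, we compute in polynomial time constant rates and an exact PNE within a factor $1+\varepsilon$ of the optimum (Theorem~\ref{thm:pne}). On these instances it is thus easy to find a nearly optimal routing and easy to find a SE, and an optimal SE exists for suitable rates. Yet it is NP-hard to find a SE that achieves noticeably more than half of the optimum.

\paragraph{Multi-Commodity Networks.}
If the players have individual sources and sinks, the threshold is exactly $n$, for every fixed $n\geq2$ (Theorems~\ref{thm:multiupper} and~\ref{thm:multilower}). For instances with at most $\kappa$ source-sink pairs, it lies between $\kappa$ and $2\kappa$.

\subsection{Related Work}
The closest work is~\cite{HHSS13}, whose Dual Greedy algorithm builds on an algorithm for bottleneck congestion games~\cite{HHKS13}. It contains two hardness results for single-commodity networks with two players. First, computing a SE is NP-hard for \emph{given} distinct constant rates. This does not restrict a designer, who can choose other rates. Second, the optimal throughput cannot be approximated better than $\frac32$, which shows that Dual Greedy is optimal for $n=2$.

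Without the stability requirement, our single-commodity problem is the \emph{maximum $k$-splittable flow problem} with $k=n$. Baier, K\"ohler and Skutella~\cite{BKS05} gave a $2$-approximation based on paths of equal value, and a $\frac32$-approximation for $k\in\{2,3\}$. Koch and Spenke~\cite{KS06} excluded factors below $\frac65$ for every constant $k\geq2$.

The design of protocols with good equilibria was studied for cost sharing by Chen, Roughgarden and Valiant~\cite{CRV10}. For a given game, the hardness of finding a good equilibrium goes back to Gilboa and Zemel~\cite{GZ89}. Roughgarden~\cite{R14} derives lower bounds on the price of anarchy from the hardness of the underlying optimization problem. In our setting the game is not given, and optimization is easy up to a factor $1+\varepsilon$ on the hard single-commodity instances. Fotakis et al.~\cite{FKLS12} prove hardness for a different design problem, in which links are removed from a bottleneck routing game.

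Our reductions use several known ideas. Placing an instance of the two disjoint paths problem~\cite{FHW80} at each crossing of two routes is due to Guruswami et al.~\cite{GKRSY03}, and our multi-commodity bound is a short adaptation of their construction. Shepherd and Vetta~\cite{SV15} combine such crossings with slightly different capacities that confine large demands to their routes. Lemma~\ref{lem:gap} amplifies the problem of paths with forbidden pairs~\cite{GMO76} by recursive substitution, in the manner of Kasperski and Zieli\'nski~\cite{KZ09}. The shift between capacity classes in Lemma~\ref{lem:repack} resembles linear grouping in bin packing~\cite{FL81}. The new element is a network in which \emph{every} allocation of high throughput can be improved for all players at once, unless its routes solve a hard problem.

\section{Progressive Filling Games and Protocol Design}
An \emph{instance} consists of a directed multigraph with rational arc capacities $c_e\geq0$ and an explicitly listed set of players $N=\{1,\dots,n\}$. Player $i$ has a source $s_i$ and a sink $t_i\neq s_i$ reachable from it, and his strategies are the simple $s_i$-$t_i$-paths. A \emph{commodity} consists of all players with a given source-sink pair. A \emph{state} $S=(S_1,\dots,S_n)$ specifies a strategy for each player. An \emph{allocation} in $S$ is a vector $b\in\mathbb{R}_{\geq0}^n$ with $\sum_{i:e\in S_i}b_i\leq c_e$ for all arcs $e$. An arc is \emph{saturated} if equality holds. We call $b_i$ the \emph{bandwidth} of player $i$ and $\SW(b)=\sum_ib_i$ the \emph{throughput}. The maximum throughput over all states and allocations is denoted by $\OPT$.

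A \emph{protocol} assigns an allocation $b(S)$ to every state $S$. It is \emph{work-conserving} if, in every state, the path of every player contains a saturated arc. A \emph{progressive filling game} (PFG) uses the protocol given by allocation rates $v_i:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ whose integrals tend to infinity. The bandwidth of player $i$ at time $\theta$ is $\int_0^\theta v_i$ until an arc of $S_i$ becomes saturated, and it is fixed from then on. This protocol is work-conserving. If $v_i\equiv1$ for all $i$, we obtain the \emph{max-min fair game} (MMFG).

Fix a protocol and let $\alpha\geq1$. A state $S$ is an \emph{$\alpha$-SE} if there is no non-empty coalition $C\subseteq N$ with a deviation to a state $T=(T_C,S_{-C})$ such that $b_i(T)>\alpha\cdot b_i(S)$ for all $i\in C$. A SE is a $1$-SE. For a PNE, we take $\alpha=1$ and only consider $|C|=1$.

We call $S$ an \emph{$(\alpha,\beta)$-solution} if there exists a work-conserving protocol under which $S$ is an $\alpha$-SE and $\SW(b(S))\geq\OPT/\beta$. Any algorithm that computes allocation rates together with a $\beta$-approximate SE of the resulting PFG computes, in particular, an $(\alpha,\beta)$-solution for every $\alpha\geq1$.

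We use the following known results.

\begin{theorem}[\cite{HHSS13}]\label{thm:dg}
For a single-commodity instance, Dual Greedy computes in polynomial time a SE of the MMFG with throughput at least $\OPT/(2-\frac1n)$.
\end{theorem}

\begin{theorem}[\cite{ALMSS98,H01}]\label{thm:pcp}
There is a rational $\delta\in(0,1)$ for which it is NP-hard to distinguish the following two cases for a CNF formula $\varphi$ with three literals per clause: $\varphi$ is satisfiable, or every assignment violates at least a $\delta$-fraction of the clauses.
\end{theorem}

In the second case we say that $\varphi$ is \emph{far from satisfiable}.

\begin{theorem}[\cite{FHW80}]\label{thm:fhw}
Given $\varphi$, one can construct in polynomial time a digraph $D$ with distinct nodes $x_1,y_1,x_2,y_2$ that contains arc-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ if and only if $\varphi$ is satisfiable.
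\end{theorem}

We always assume that $y_1$ is reachable from $x_1$ and $y_2$ from $x_2$. Otherwise, $\varphi$ can be rejected at once.

\section{Single-Commodity Networks}
\subsection{Designing Strong Equilibria}
In this section we show that the guarantee of Theorem~\ref{thm:dg} cannot be improved by any constant.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there is an $\eta>0$ such that, unless {\rm P${}={}$NP}, no polynomial-time algorithm computes a $(1+\eta,2-\varepsilon)$-solution for all directed single-commodity instances. This holds even if the capacities are integers bounded by a constant that depends only on $\varepsilon$.
\end{theorem}

Let us first explain the idea. The optimum of our network obtains throughput about $n$ from many paths of value about $1$, and about $n$ again from a few paths of large value $L$. To exceed $n$ substantially, a solution needs both kinds of capacity. To be stable, it has to be tight somewhere, since otherwise all players can gain together. We use one gadget for each way of being tight. If a wide path nearly fills its route, \emph{crossings} make it block the narrow routes. If narrow paths occupy nearly all routes of capacity slightly above $1$, then \emph{sieves} leave no room for any wide path. A solution of high throughput therefore has some slack of both types. A \emph{ladder} of intermediate capacities converts this slack into a gain for every player.

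The sieves are based on the following lemma. A path \emph{covers} a set of arcs if it contains all of them.

\begin{lemma}\label{lem:gap}
For every fixed $d\geq1$ there is a rational $\lambda_d\in(0,1)$ with the following property. Given $\varphi$, one can construct in polynomial time an acyclic digraph $H_d$ with a source and a sink, and a non-empty family $\Gamma_d$ of arc sets of size $2^d$, such that
\begin{enumerate}[(a)]
\item if $\varphi$ is satisfiable, some source-sink path contains at most one arc of each set in $\Gamma_d$, and
\item if $\varphi$ is far from satisfiable, every source-sink path covers at least $\lambda_d|\Gamma_d|$ sets in $\Gamma_d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof (Lemma)]
Let $\varphi$ have $m$ clauses. The graph $H_1$ is a series composition of two parallel arcs for each variable, one per truth value, and three parallel arcs for each clause, one per literal. For each of the $3m$ literal arcs, $\Gamma_1$ contains the pair formed by this arc and the arc of the truth value that falsifies the literal. A satisfying assignment together with a true literal of each clause gives (a). Every path covers a pair for each clause violated by its assignment, so (b) holds with $\lambda_1=\delta/3$.

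We obtain $H_{d+1}$ from $H_1$ by replacing each arc $e$ with a copy $H_d^e$ of $H_d$. For every $\{e,f\}\in\Gamma_1$ and all $A,B\in\Gamma_d$, the family $\Gamma_{d+1}$ contains the union of the copy of $A$ in $H_d^e$ and the copy of $B$ in $H_d^f$. Thus $|\Gamma_{d+1}|=|\Gamma_1||\Gamma_d|^2$. For (a), follow the path from (a) in $H_1$ and, within each visited copy, the path from (a) in $H_d$. For (b), a path traverses both $H_d^e$ and $H_d^f$ for at least $\lambda_1|\Gamma_1|$ pairs $\{e,f\}\in\Gamma_1$, and it covers at least $\lambda_d|\Gamma_d|$ sets in each traversed copy. So we can take $\lambda_{d+1}=\lambda_1\lambda_d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from the problem in Theorem~\ref{thm:pcp}. Let $L\geq8/\varepsilon$ be a power of two, define $d$ by $2^d=2L$, and write $\lambda=\lambda_d$. We set
\[
g=\frac1{4L},\quad \ell=\frac{L-1}{g},\quad \rho=\left\lceil\frac{2(L+1)^{\ell-1}}{\lambda}\right\rceil,\quad K=2L^3\rho,\quad \gamma=\frac gK,\quad \sigma=\frac{\gamma}{2L},\quad \eta=\frac\sigma L.
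\]
These numbers depend only on $\varepsilon$. Given $\varphi$, let $D$ be the digraph from Theorem~\ref{thm:fhw}, let $H=H_d$, and let $\Gamma$ consist of $\rho$ copies of each set in $\Gamma_d$. The copies are treated as different members of $\Gamma$, so Lemma~\ref{lem:gap} remains true for $\Gamma$. Let $M=L|\Gamma_d|$ and note that $L|\Gamma|=\rho M$. There are $n=KM$ players with source $s$ and sink $t$.

\medskip\noindent\textbf{Wires.}
The network is organized in \emph{wires}, which start in a common node $s'$ and end in $t$. Each wire $w$ has a capacity $c(w)$, according to the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
type of wire & number & capacity\\
\hline
\emph{thin}, class $k\in\{1,\dots,K\}$ & $M$ & $1-(K-k)\gamma$\\
\emph{thick}, class $k\in\{1,\dots,K\}$ & $M/L$ & $L-(K-k)\gamma$\\
\emph{ladder}, level $1$ & $(2L-1)L|\Gamma|$ & $1+g$\\
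\emph{ladder}, level $j\in\{2,\dots,\ell\}$ & $(L+1)^{\ell-j}M$ & $1+jg$\\
\hline
\end{tabular}
\end{center}
There are $n$ thin wires, with capacities in $[1-g+\gamma,1]$, and $n/L$ thick wires, with capacities in $(L-g,L]$. The ladder has at most $2L\rho M$ wires of capacity at most $L$, so its total capacity is at most $2L^2\rho M=n/L$. Hence,
\begin{equation}\label{eq:nonthin}
\sum_{w\text{ not thin}}c(w)\ \leq\ \left(1+\frac1L\right)n.
\end{equation}
We distribute the wires of level $1$ among the sets $A\in\Gamma$, such that each set \emph{owns} $(2L-1)L$ of them.

The wires run through a sequence of node-disjoint \emph{gadgets}. Each gadget involves some of the wires and has an entry node and an exit node for each of these. A wire $w$ is realized by arcs of capacity $c(w)$, called its \emph{segments}. They lead from $s'$ to its entry in the first gadget that involves it, from its exit there to its entry in the next such gadget, and so on, and finally to $t$. There are two kinds of gadgets.

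\medskip\noindent\textbf{Crossings.}
A \emph{crossing} of a non-thin wire $w$ and a thin wire $u$ is a copy of $D$ in which all arcs have capacity $c(w)$. Wire $w$ enters at $x_1$ and exits at $y_1$. Wire $u$ enters at $x_2$ and exits at $y_2$.

\medskip\noindent\textbf{Sieves.}
The \emph{sieve} of a wire $w$ with $c(w)>1+g$ involves $w$ and all wires of level $1$. Take a copy of $H$, and let $w$ enter at its source and exit at its sink. Replace each arc $e$ by a path that has one \emph{marked} arc $e_A$ for every $A\in\Gamma$ with $e\in A$. On this path, marked and unmarked arcs alternate, and the first and last arcs are unmarked. For every $A\in\Gamma$, add two nodes $p_A$ and $q_A$. For each of the $2L$ marked arcs $e_A$, add an arc from $p_A$ to its tail and an arc from its head to $q_A$. The wires owned by $A$ enter at $p_A$ and exit at $q_A$. All arcs within the sieve have capacity $L(1+g)$. Note that every path from $s$ to $q_A$ contains a marked arc of $A$.

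\medskip\noindent\textbf{The network.}
The sequence of gadgets has one \emph{round} for every wire $w$ with $c(w)>1+g$. This round starts with the sieve of $w$ and continues with one \emph{block} for every non-thin wire $w'$. The block of $w'$ consists of consecutive crossings of $w'$ with each of the $n$ thin wires. All remaining choices of order are arbitrary. Finally, for every value in $\{\sigma,2\sigma,\dots,L\}$, we add $n$ parallel arcs of that capacity from $s$ to $s'$. We call them \emph{throttles}.

The construction takes polynomial time. All capacities are multiples of $\sigma$ and at most $2L$, so scaling by $1/\sigma$ turns them into bounded integers.

Consider the node set formed by $s$, $s'$ and the first $\tau\geq0$ gadgets. No arc enters this set, and the arcs leaving it are exactly one segment of each wire. In any state, each player therefore uses exactly one of these segments. We say that he is \emph{on} the corresponding wire at \emph{position} $\tau$. In general, players can change wires inside a gadget.

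\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, there are $s'$-$t$-paths $P_w$, one for each wire $w$, such that sending $c(w)$ units along every $P_w$ simultaneously respects all capacities. In particular, $\OPT\geq(2-\frac2L)n$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
The path $P_w$ uses the segments of $w$. In a crossing, the two wires take arc-disjoint paths through $D$. In the sieve of $w$, the path $P_w$ follows the path from Lemma~\ref{lem:gap}(a). For every $A\in\Gamma$, it leaves at least $2L-1$ marked arcs of $A$ unused. We choose $2L-1$ of them and route $L$ of the wires owned by $A$ from $p_A$ to $q_A$ through each. This respects all capacities.

Now give every player his own throttle of capacity $L$, and use all thick wires and $n-n/L$ thin wires. The throughput is at least $\frac nL(L-g)+(n-\frac nL)(1-g)=(2-\frac1L-g)n$.
\end{proof}

We say that a state \emph{certifies} $\varphi$ if
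\begin{enumerate}[(i)]
\item two players traverse some crossing on arc-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$, or
\item some player traverses a sieve along a source-sink path of $H$ that covers fewer than $\lambda|\Gamma|$ sets in $\Gamma$.
\end{enumerate}
This can be checked in polynomial time. If $\varphi$ is far from satisfiable, no state certifies it.

For the next three lemmas, fix a state $S$ that does not certify $\varphi$ and an allocation $b$ in $S$ with
\begin{equation}\label{eq:high}
\SW(b)\ >\ \left(1+\frac2L\right)n.
\end{equation}
Call player $i$ \emph{small} if $b_i\leq1-g$, \emph{light} if $1-g<b_i\leq1$, and \emph{heavy} if $b_i>1$. Since $(L+1)(1-g)\geq L(1+g)$, every arc carries at most $L$ non-small players. Since $2(1-g)\geq1+g$, a segment of a thin wire or of a wire of level $1$ carries at most one. A heavy player cannot use a segment of a thin wire, so he never changes wires in a crossing.

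\begin{lemma}\label{lem:sieve}
There is a position $\tau$, directly after a sieve, at which at least $2(L+1)^{\ell-1}M$ wires of level $1$ are \emph{vacant}, i.e., carry no light or heavy player.
\end{lemma}

\begin{proof}[Proof (Lemma)]
By~\eqref{eq:high}, some player $i$ has $b_i>1+g$. He can use neither thin wires nor wires of level $1$. Every gadget involves at most one other wire, so he is on the same wire $w$ at all positions, and $c(w)>1+g$. Let $\tau$ be the position directly after the sieve of $w$.

In this sieve, player $i$ visits no node $q_A$, because only segments of level $1$ leave it. So he follows a source-sink path of $H$. As $S$ does not certify $\varphi$, this path covers at least $\lambda|\Gamma|$ sets $A$. For such a set, each of its $2L$ marked arcs carries player $i$, and hence at most $L-1$ further non-small players. Consequently, at most
\[
2L(L-1)=(2L-1)L-L
\]
non-small players reach $q_A$, and at least $L$ wires owned by $A$ are vacant at position $\tau$. The total number of vacant wires is at least $\lambda L|\Gamma|=\lambda\rho M\geq2(L+1)^{\ell-1}M$.
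\end{proof}

From now on, $\tau$ denotes this position.

\begin{lemma}\label{lem:cross}
If a heavy player $i$ is on wire $w'$ at position $\tau$, then $b_i\leq c(w')-2g$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Suppose that $b_i>c(w')-2g$. The wire $w'$ is not thin. The rest of the current round consists of crossings, so player $i$ stays on $w'$ throughout the block of $w'$ in this round.

Assume that, at the position directly before this block, a player $j$ with $b_j\geq2g$ is on a thin wire $u$. Then $j$ enters the crossing of $w'$ and $u$ at $x_2$, while $i$ traverses it from $x_1$ to $y_1$. Since $b_i+b_j>c(w')$, the two players share no arc of the crossing. For the same reason, $j$ cannot leave on the next segment of $w'$. So $j$ leaves at $y_2$, and $S$ certifies $\varphi$, a contradiction.

Hence, all players on thin wires at that position have bandwidth less than $2g$. With~\eqref{eq:nonthin}, we get $\SW(b)\leq(1+\frac1L+2g)n$, which contradicts~\eqref{eq:high}.
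\end{proof}

So far, we only know that each heavy player \emph{individually} is well below the capacity of his wire. Many wires may still be full. The next lemma creates slack on all wires at the same time.

\begin{lemma}\label{lem:repack}
The players can be assigned to wires such that every wire $w$ receives at most $L$ players, and their total bandwidth is at most $c(w)-\gamma$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
We start from the assignment at position $\tau$ and set the small players aside. Next, we remove all players from the thin and thick wires of class $K$ and from the ladder levels $2,\dots,\ell$. We call these non-small players \emph{displaced}. At most $M$ of them come from thin wires. For $1\leq j\leq\ell$, the number of displaced players that come from thick wires or from levels above $j$ is at most
\begin{equation}\label{eq:count}
L\cdot\frac ML+L\sum_{h=j+1}^{\ell}(L+1)^{\ell-h}M\ =\ (L+1)^{\ell-j}M.
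\end{equation}
We now place the players in five steps.
\begin{enumerate}
\item For all $k<K$ simultaneously, we move the contents of the thin wires of class $k$ bijectively to the thin wires of class $k+1$. We do the same for the thick wires. Each moved group gains capacity $\gamma$.

\item The non-small players on level $1$ stay where they are. Each of them is alone on his wire, and he is light by Lemma~\ref{lem:cross}. So his wire has slack at least $g\geq\gamma$.

\item For a displaced heavy player $i$, define $j\geq2$ by $1+(j-2)g<b_i\leq1+(j-1)g$. By Lemma~\ref{lem:cross}, his former wire has capacity at least $b_i+2g>1+jg$. Hence $j<\ell$, and he comes from a thick wire or from a level above $j$. By~\eqref{eq:count}, level $j$ has enough wires to give every such player his own. The slack is at least $g$.

\item By~\eqref{eq:count} with $j=1$, there are at most $M+(L+1)^{\ell-1}M$ displaced light players. By Lemma~\ref{lem:sieve}, each of them can have his own vacant wire of level $1$. The slack is at least $g$.

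\item There are $n$ thin wires and $n$ players, so each small player can have his own thin wire among those that are still empty. Its capacity is at least $1-g+\gamma$, so the slack is at least $\gamma$.\qedhere
\end{enumerate}
\end{proof}

It remains to turn this assignment into a profitable deviation. A protocol might distribute the slack in a way that hurts some of the players. The throttles allow the players to prevent this.

\begin{lemma}\label{lem:deviate}
Let $\varphi$ be satisfiable, let $S$ be a state that does not certify $\varphi$, and let $b$ be an allocation in $S$ that satisfies~\eqref{eq:high}. Then there is a state $T$ in which every work-conserving protocol gives each player $i$ a bandwidth of more than $(1+\eta)b_i$.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Let $w(i)$ be the wire of player $i$ in Lemma~\ref{lem:repack}, and let $b_i'$ be the multiple of $\sigma$ with $b_i+\sigma\leq b'_i<b_i+2\sigma$. Since $2\sigma L=\gamma$, every wire $w$ satisfies
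\begin{equation}\label{eq:strict}
\sum_{i:\,w(i)=w}b'_i\ <\ c(w).
\end{equation}
In particular, $b_i<b'_i<L$. In the state $T$, player $i$ takes his own throttle of capacity $b'_i$, followed by the path $P_{w(i)}$ from Lemma~\ref{lem:yes}. Any allocation in $T$ gives him at most $b'_i$. By~\eqref{eq:strict} and Lemma~\ref{lem:yes}, no arc other than a throttle can be saturated. A work-conserving protocol must therefore saturate the throttle of every player. So player $i$ receives $b'_i\geq b_i+\eta L>(1+\eta)b_i$.
\end{proof}

We can now finish the proof. Suppose that a polynomial-time algorithm computes $(1+\eta,2-\varepsilon)$-solutions. We run it on our instance and accept $\varphi$ if and only if the returned state $S$ certifies $\varphi$. A formula that is far from satisfiable is never accepted. Let $\varphi$ be satisfiable, and consider a work-conserving protocol that makes $S$ a $(1+\eta,2-\varepsilon)$-solution. By Lemma~\ref{lem:yes} and $\varepsilon\geq8/L$, we have
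\[
\SW(b(S))\ \geq\ \frac{2-2/L}{2-\varepsilon}\cdot n\ >\ \left(1+\frac2L\right)n.
\]
If $S$ did not certify $\varphi$, the deviation of the coalition $N$ from Lemma~\ref{lem:deviate} would show that $S$ is no $(1+\eta)$-SE. Thus $\varphi$ is accepted, and P${}={}$NP by Theorem~\ref{thm:pcp}.
\end{proof}

The proof only uses deviations of the coalition of all players. It therefore has a consequence that does not refer to games. View a $k$-splittable $s$-$t$-flow as a state together with an allocation for $k$ players. Call it \emph{weakly Pareto-optimal} if no other such flow has a strictly larger value in each of the $k$ coordinates. A maximum flow with $k$ equal path values has this property. It can be computed in polynomial time and is a $2$-approximation~\cite{BKS05}.

\begin{corollary}\label{cor:pareto}
Let $\varepsilon\in(0,1]$ and let $k$ be part of the input. Unless {\rm P${}={}$NP}, no polynomial-time algorithm computes, in every directed network, a weakly Pareto-optimal $k$-splittable $s$-$t$-flow within a factor $2-\varepsilon$ of the maximum value.
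\end{corollary}

\begin{proof}
Use the network above with $k=n$. If $\varphi$ is satisfiable, such a flow satisfies~\eqref{eq:high}, so its paths certify $\varphi$ by Lemma~\ref{lem:deviate}.
\end{proof}

\subsection{Designing Pure Nash Equilibria}
We next show that the hard instances become easy if only unilateral deviations have to be excluded. In particular, their optimum is easy to approximate.

\begin{theorem}\label{thm:pne}
Fix $\varepsilon\in(0,1]$. On the instances constructed in the proof of Theorem~\ref{thm:main}, one can compute in polynomial time constant allocation rates and a PNE of the resulting PFG with throughput at least $\OPT/(1+\varepsilon)$.
\end{theorem}

\begin{proof}
Give every player his own throttle of capacity $L$. Send one player with bandwidth $L-2$ along each thick wire, and send the other players with bandwidth $1-g$ along distinct thin wires. Within a gadget, a player takes an arbitrary path from the entry of his wire to its exit. A sieve then contains at most one player. A crossing of a thick wire carries at most $L-1$ units in total, and any other crossing carries at most one unit. So we have an allocation $b$ with $\SW(b)\geq(2-\frac4L)n$. The total capacity of the wires gives $\OPT\leq(2+\frac1L)n$, and hence $\OPT/\SW(b)\leq1+\frac5{2L-4}\leq1+\varepsilon$.

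As long as some player $i$ has a path that can carry $b_i+\sigma$ while the paths and bandwidths of all others remain fixed, we move him to this path and increase $b_i$ by $\sigma$. Such a path is found by a reachability test, and there are at most $nL/\sigma$ steps. Let $S$ and $b$ be the result. All bandwidths and capacities are multiples of $\sigma$. So, for every player $i$, every $s$-$t$-path contains an arc $e$ with
\begin{equation}\label{eq:blocked}
b_i+\sum_{j\neq i:\,e\in S_j}b_j\ \geq\ c_e.
\end{equation}

Following~\cite{HHSS13}, we use the rates $v_i\equiv b_i$. In $S$, no arc is saturated before time $1$, and by~\eqref{eq:blocked} every player is fixed at time $1$. Thus progressive filling yields $b$. Suppose that player $i$ deviates to a path $P$. If some arc is now saturated before time $1$, it lies on $P$, and $i$ receives less than $b_i$. Otherwise, by~\eqref{eq:blocked}, an arc of $P$ is saturated at time $1$, and he receives $b_i$. Hence $S$ is a PNE.
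\end{proof}

As observed in~\cite{HHSS13}, every maximal sequence of coalitional improving moves from such a state ends in a SE of at least the same throughput. By Theorem~\ref{thm:main}, no polynomial-time algorithm can always find such an endpoint unless P${}={}$NP, whether or not it follows the dynamics.

\section{Multi-Commodity Networks}
With several commodities, computing a SE of the MMFG is NP-hard already for two players, as Theorem~\ref{thm:fhw} with unit capacities shows. A designer can avoid this difficulty by serving the commodities one after another.

\begin{theorem}\label{thm:multiupper}
For an instance with $n$ players and $\kappa$ commodities, one can compute in polynomial time piecewise constant allocation rates and a SE of the resulting PFG with throughput at least $\OPT/\min\{n,2\kappa\}$.
\end{theorem}

\begin{proof}
Let commodity $j$ have $n_j$ players, and let $W_j$ be the throughput obtained by Dual Greedy if this commodity is alone in the network. Number the commodities such that $W_1$ is largest. By Theorem~\ref{thm:dg} and $2-1/n_j\leq\min\{n_j,2\}$, we have
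\[
\OPT\ \leq\ \sum_{j=1}^\kappa\left(2-\frac1{n_j}\right)W_j\ \leq\ \min\{n,2\kappa\}\cdot W_1.
\]

Let $B$ exceed all capacities. The players of commodity $j$ get rate $0$ until time $(j-1)B$ and rate $1$ afterwards. In every state, they are fixed before time $jB$. Hence they play the MMFG in the capacities left by commodities $1,\dots,j-1$, regardless of the routes of later commodities. For $j=1,\dots,\kappa$, we choose their paths by running Dual Greedy on these residual capacities. This takes polynomial time, since each of the at most $n$ steps that fix bandwidths multiplies the common denominator of the residual capacities by at most $n$.

The throughput is at least $W_1$. If a coalition had an improving move, consider the first commodity $j$ that contains one of its members. The earlier commodities are unaffected, so the members from commodity $j$ would have an improving move in their MMFG. This contradicts Theorem~\ref{thm:dg}.
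\end{proof}

A factor $n$ is already achieved by serving a single player on a widest path. Nevertheless, it cannot be improved.

\begin{theorem}\label{thm:multilower}
For every $n\geq2$ and $\varepsilon\in(0,1]$ there is an $\eta>0$ such that, unless {\rm P${}={}$NP}, no polynomial-time algorithm computes a $(1+\eta,n-\varepsilon)$-solution for all directed instances with $n$ players and unit capacities.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $1+n\eta<\frac n{n-\varepsilon}$, and let $D$ be the digraph from Theorem~\ref{thm:fhw}. We use wires $1,\dots,n$ as before, except that wire $i$ starts in its own node $s_i$ and ends in its own node $t_{n+1-i}$. Fix a sequence of adjacent transpositions that reverses the order of $1,\dots,n$. For each transposition $(k,k+1)$ there is a gadget, which is a copy of $D$. Wire $k$ enters at $x_1$ and exits at $y_2$. Wire $k+1$ enters at $x_2$ and exits at $y_1$. All capacities are $1$.

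Let $\varphi$ be satisfiable. By exchanging wires in every gadget, the players obtain arc-disjoint paths. On these paths, every work-conserving protocol gives each of them bandwidth $1$, and $\OPT=n$. Now let $S$ be a $(1+\eta,n-\varepsilon)$-solution, and let $b$ be its allocation under a corresponding protocol. Since the coalition $N$ could move to the disjoint paths, some player $i$ has $b_i\geq\frac1{1+\eta}>1-\eta$. Since $b_i\leq1$ and $\SW(b)>1+n\eta$, another player $j$ has $b_j>\eta$. So $S_i$ and $S_j$ are arc-disjoint.

The two players are thus on different wires at every position, and their order at the end is the reverse of their order at the start. The order can only change in a gadget in which they exchange wires. There they traverse $D$ on arc-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$. If $\varphi$ is not satisfiable, such paths do not exist. Hence we can decide satisfiability by inspecting $S$.
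\end{proof}

Applied with $n=\kappa$, Theorem~\ref{thm:multilower} shows that the threshold for at most $\kappa\geq2$ commodities lies between $\kappa$ and $2\kappa$. Its exact value remains open. It is also open whether the bound of Theorem~\ref{thm:main} holds in undirected networks, and whether a designer can beat $2-\frac1n$ with a strong equilibrium for a fixed number $n\geq3$ of players.

\end{document}
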